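# Testing Massart Noise under All Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a learner certify that its halfspace is optimal under Massart noise without knowing the distribution of the examples? Goel, Klivans, Stavropoulos and Vasilyan gave such certificates for the standard Gaussian. We give a single tester-learner that accepts *every* log-concave marginal. It runs in time $\mathrm{poly}(d,1/\epsilon)$ when the noise rate is bounded away from $1/2$ and both sides of the target have constant mass. Whenever it accepts, on any input, its output is within $\epsilon$ of the best halfspace. The main step is to show that every log-concave distribution has sum-of-squares certificates of anti-concentration whose degree is independent of the dimension.

For Gaussian marginals and targets whose smaller side has mass $\gamma$, we also lower the best known exponent of $d$ from $\log^3(1/\gamma)$ to $\log(1/\gamma)$. At constant noise rate, this matches the statistical query lower bound.

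## 1 Introduction

Efficient algorithms for learning halfspaces to optimal error need assumptions on both the examples and the label noise. A user who cannot check these assumptions has no reason to trust the output. Testable learning [RV23] addresses this by allowing the learner to reject. The learner must be correct whenever it accepts, and it must accept when the assumptions hold.

Goel, Klivans, Stavropoulos and Vasilyan [GKSV25] brought noise assumptions into this framework. Their main theorem gives a polynomial-time tester-learner for origin-centered halfspaces with Massart noise. Diakonikolas, Iakovidis, Kane and Liu [DIKL26] extended it to general halfspaces. Both algorithms compare the moments of the sample with Gaussian moments, so they may reject even noiseless data from a cube or a simplex. Ordinary Massart learners, in contrast, work for all isotropic log-concave marginals [DKTZ20]. We close this gap.

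### 1.1 Our Results

**Noise Model.** Let $\mathcal H$ be the class of all halfspaces $\mathrm{sign}(v\cdot x-t)$ on $\mathbb R^d$, where $d\ge2$ and $\mathrm{sign}(0)=1$. A distribution is *log-concave* if it has a log-concave density on $\mathbb R^d$. Its mean and covariance may be arbitrary.

**Definition 1.1 (Massart oracle).** Let $\beta\in(0,1]$ and $\gamma\in[0,1/2]$. A $(\beta,\gamma)$-Massart oracle with marginal $\mu$ returns i.i.d. pairs $(x,y)$, where $x\sim\mu$ and $y$ is $f^*(x)$ flipped with probability $\eta(x)\le(1-\beta)/2$. The target $f^*\in\mathcal H$ is *$\gamma$-balanced*: each of its two sides has $\mu$-mass at least $\gamma$.

**Learning Setting.** We use the model of [GKSV25].

**Definition 1.2 (Testable learning).** An algorithm testably learns $\mathcal H$ with respect to a class $\mathcal O$ of oracles if, given $\epsilon,\delta\in(0,1/2]$ and i.i.d. examples, it either rejects or accepts with a hypothesis $h$, and the following hold.

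1. (Soundness) For every input distribution, the probability that it accepts and $\mathrm{err}(h)>\mathsf{opt}+\epsilon$ is at most $\delta$. Here $\mathsf{opt}=\inf_{f\in\mathcal H}\mathrm{err}(f)$.
2. (Completeness) For every oracle in $\mathcal O$, it accepts with probability at least $1-\delta$.

| Marginals accepted | Target | Complexity | Reference |
|---|---|---|---|
| Standard Gaussian | origin-centered | $(d/\epsilon)^{\mathrm{poly}(1/\beta)}$ | [GKSV25] |
| Standard Gaussian | $\gamma$-balanced | $d^{\tilde O(\beta^{-2})\log^3(1/\gamma_*)}\mathrm{poly}(1/\epsilon)$ | [DIKL26] |
| Standard Gaussian | $\gamma$-balanced | $d^{O(\beta^{-2}\log(1/\gamma_*))}\mathrm{poly}(1/\epsilon)$ | **Theorem 2.2** |
| **All log-concave** | $\gamma$-balanced | $d^{K(\beta,\gamma)}\mathrm{poly}(1/\epsilon)$ | **Theorem 2.4** |

*Table 1: Tester-learners for Massart noise, with $\gamma_*=\max\{\gamma,\epsilon\}$.*

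**Upper Bounds.** Our main result, Theorem 2.4, accepts all log-concave marginals at once. Origin-centered halfspaces are $1/e$-balanced under every mean-zero log-concave marginal, so it extends the main theorem of [GKSV25] to that whole family. Our outputs compete with all halfspaces, whereas [GKSV25] and [DIKL26] compete with origin-centered and $\gamma$-balanced ones. The same tools give error $\mathsf{opt}+\epsilon$ under adversarial labels, in polynomial time for each fixed $\epsilon$, while accepting all log-concave marginals (Corollary C.4).

**Lower Bounds and Limitations.** For statistical query algorithms, the exponent must depend on both parameters, even under the Gaussian. The known lower bounds are $d^{\Omega(\log(1/\gamma_*))}$ [DKK+22] and $d^{\tilde\Omega(\beta^{-2})}$ [DIKL26]. Theorem 2.2 matches each separately, the second up to logarithmic factors in the exponent. The exponent $K(\beta,\gamma)$ in Theorem 2.4 comes from a compactness argument, and we give no explicit bound on it. That theorem also uses two recent preprints [Let26, Sto26], stated as Facts A.3 and A.4.

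### 1.2 Our Techniques

Let $f$ be a candidate, $f'$ a competitor, and $\Delta$ the set where they disagree. Then
$$\mathrm{err}(f')-\mathrm{err}(f)=\mathbb E[yf(x)\mathbf 1_\Delta].\tag{1}$$
As in [DKK+22, DIKL26], an eigenvalue computation checks that $yf(x)$ correlates positively with every low-degree square. To use this in (1), we must certify that squares approximate halfspaces *on the sample*. For that, no thin slab in any direction should hold much of the sample.

**Certifying anti-concentration.** We bound the mass of slabs with a sum-of-squares relaxation over the direction $u$. To analyze it, we split a log-concave distribution into log-concave pieces that do not depend on $u$. On average the pieces have small covariance and controlled inverse covariance. Resampling a point within its piece then moves $u\cdot x$ a little, but not too little. A heavy thin slab must therefore send mass to many disjoint scales around it, which is impossible. This argument uses only polynomial inequalities with sum-of-squares proofs, so it applies to limits of solutions of the relaxation.

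**Bands at all scales.** Constant degree gives only constant approximation error, while $\Delta$ may have mass near $\epsilon$. We therefore run the tests in bands of widths $1,\frac12,\frac14,\dots$ around the boundary of $f$. Each competitor is handled in a band where its disagreement with $f$ has constant relative mass.

### 1.3 Related Work

**Testable learning.** Moment matching gives error $\mathsf{opt}+\epsilon$ for a fixed target marginal [RV23, GKK23]. The universal tester-learners of [GKSV23] accept large families of marginals. However, they either achieve $O(\mathsf{opt})+\epsilon$ or are sound only under a promise that the labels are Massart. Our bound on the disagreement outside a band follows their approach. Our one-sided spectral test follows [GSSV24, GKSV25].

**Sum-of-squares certificates.** Certifiable anti-concentration was introduced for list-decodable regression and proved for rotation-invariant distributions [KKK19, RY20]. Quasi-polynomial certificates for some product distributions and $\ell_p$ balls appear in [BKR+24]. Storozhenko [Sto26] certified moment *upper* bounds for all log-concave distributions, using Eldan's localization [Eld13] and Letwin's inequality [Let26]. Our decomposition is a discrete form of the same localization, in which we also track the inverse covariance.

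**Learning with label noise.** Our candidates come from a band-restricted perceptron in the style of [YZ17, DKTZ20]. The search for a center between the two class means is from [DKLZ24, Zhe26].

## 2 Polynomial-Time Tester-Learners

**Notation.** We write $\mathbb E_S$, $\mathbb P_S$ and $\mathrm{err}_S$ for empirical quantities. A halfspace $f$ is *$\epsilon$-optimal on $S$* if $\mathrm{err}_S(f)\le\mathrm{err}_S(f')+\epsilon$ for all $f'\in\mathcal H$. The standard Gaussian is $\mathcal N$, with one-dimensional density $\varphi$ and distribution function $\Phi$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Running times count arithmetic operations.

Both of our algorithms generate candidates and then test them.

**Lemma 2.1.** Suppose that we have the following two procedures.

- A learner that takes $n_1$ examples from an oracle in $\mathcal O$ and outputs a list of halfspaces. With probability at least $1/2$, the list contains a *good* one.
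- A test on $n_2$ labeled points that passes only halfspaces that are $\epsilon$-optimal on those points. A good halfspace passes on fresh examples with probability at least $1-\epsilon/2$.

Then $\mathcal H$ is testably learnable to excess error $5\epsilon$ from $N=O((n_1+n_2+d)\epsilon^{-2}\log(1/\delta))$ examples. On any input of size at least $N$, an accepted output is $4\epsilon$-optimal on that input.

*Proof.* Run the learner on $O(\log(1/\delta))$ disjoint batches, stopping any run that exceeds its time bound. Cut the remaining input into blocks of size $n_2$. Accept a candidate that passes on a $1-\epsilon$ fraction of the blocks, and reject if there is none. Completeness follows from a Chernoff bound. The batches, the leftover points and the failing blocks each make up at most an $\epsilon$ fraction of the input, which gives $4\epsilon$-optimality. The VC bound for $\mathcal H$ then gives soundness. ∎

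### 2.1 Warm-up: Gaussian Marginals

**Theorem 2.2 (Warm-up: Gaussian marginals).** Let $\beta\in(0,1]$, $\gamma\in[0,1/2]$ and $\gamma_*=\max\{\gamma,\epsilon\}$. The class $\mathcal H$ is testably learnable with respect to $(\beta,\gamma)$-Massart oracles with marginal $\mathcal N$, using
$$N=d^{O(\beta^{-2}\log(1/\gamma_*))}\,\mathrm{poly}(1/\epsilon)\log(1/\delta)$$
examples and time $\mathrm{poly}(N)$.

The improvement comes from the classical Markov–Stieltjes polynomials.

**Lemma 2.3.** For $k\ge4$ and $s\in\mathbb R$, there are polynomials $p_-\le\mathbf 1_{(s,\infty)}\le\mathbf 1_{[s,\infty)}\le p_+$ of degree at most $2k$ with
$$\mathbb E_{\mathcal N}[p_+-p_-]\le e_k(s):=C\Big(\frac{\varphi(s)}{\sqrt k}+\frac{2^{-k/8}}{1+s^2}\Big).$$

Since $\Phi(-|s|)\ge\varphi(s)/(1+|s|)$, degree $O((1+s^2)/\alpha^2)$ gives error $\alpha\Phi(-|s|)$. This quadratic dependence on $s$ was conjectured in [DIKL26], where the degree is $O((1+|s|)^6\log^2(1/\alpha)/\alpha^2)$.

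> **Algorithm 1: Gaussian test for $f=\mathrm{sign}(v\cdot x-t)$.** Assume that $1/\epsilon$ is an integer. Set $T=\sqrt{2\ln(2/\gamma_*)}$ and $k=\lceil CT^2/\beta^2\rceil$, with $C$ large.
> 1. If $\gamma\ge\epsilon$ and $|t|>T$, fail.
> 2. Partition $\mathbb R^d$ by the value of $v\cdot x$ into slabs of Gaussian mass $\epsilon$.
> 3. Pass if, for every slab $I$ and every polynomial $p$ of degree at most $k$,
> $$\mathbb E_S[p^2\mathbf 1_I]\le2\,\mathbb E_{\mathcal N}[p^2\mathbf 1_I]\quad\text{and}\quad\mathbb E_S[yfp^2\mathbf 1_I]\ge\tfrac\beta2\,\mathbb E_{\mathcal N}[p^2\mathbf 1_I].$$

Each condition in step 3 says that a matrix of size at most $(d+1)^k$ is positive semidefinite. Appendix B proves Lemma 2.3 and Theorem 2.2.

### 2.2 Log-Concave Marginals

**Theorem 2.4 (Main Result).** For all constants $\beta\in(0,1]$ and $\gamma\in(0,1/2]$, there are $K=K(\beta,\gamma)$ and an algorithm that testably learns $\mathcal H$ with respect to all $(\beta,\gamma)$-Massart oracles with log-concave marginals. It uses $N=d^K\mathrm{poly}(1/\epsilon)\log(1/\delta)$ examples and time $\mathrm{poly}(N)$. Both polynomials have absolute degree.

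Moreover, if it accepts an arbitrary set $S$ of at least $N$ labeled points, then its output is a halfspace that is $\epsilon$-optimal on $S$.

**The regularity tester and how it is applied.** There is no longer a reference distribution to compare with. The following tester, analyzed in Appendix C, replaces moment matching.

**Theorem 2.5 (Regularity tester).** There is an absolute constant $\kappa\ge1$ with the following property. For each $\alpha\in(0,1)$, there are integers $k,K$ and an algorithm that takes $S\subset\mathbb R^d$, runs in time $d^K|S|$, and satisfies:

1. (Soundness) If it accepts, then
   - (a) $\mathbb E_S[\ell^4]\le\kappa\,\mathbb E_S[\ell^2]^2$ for every affine function $\ell$;
   - (b) for every open or closed halfspace $H$, some polynomial $p$ of degree at most $k$ has $\mathbb E_S|p^2-\mathbf 1_H|\le\alpha$.
2. (Completeness) It accepts $n$ i.i.d. points from any log-concave distribution with probability at least $1-d^K/n$.

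Given a candidate $f=\mathrm{sign}(z)$, where $z=v\cdot x-t$ and $\|v\|=1$, put $\bar x=(x-(v\cdot x)v,\,1)\in v^\perp\times\mathbb R$. Define the bands
$$B_r=\{|z|\le r\}\ \text{ for }r<1,\qquad B_1=\mathbb R^d,\qquad B_r^\pm=B_r\cap\{f=\pm1\}.$$

Let $\Lambda=\Lambda(\gamma)\ge1$ come from Lemma D.1, and let $\xi=1/(4\Lambda\sqrt\kappa)$. Let $r_1\le\xi/(2\Lambda)$ be a power of $1/2$ small enough for Lemma D.1(c). Set
$$c_1=\frac{\xi^2r_1}{8\Lambda},\qquad L=\frac{128\Lambda}{\beta c_1},\qquad\alpha=\frac{\beta c_1}{32\Lambda L},$$
and take $k=k(\alpha)$ from Theorem 2.5. These constants depend only on $\beta$ and $\gamma$. Let $\theta_0$ be the largest power of $1/2$ not exceeding $\min\{1/L,\epsilon/(17\Lambda)\}$. A *scale* is a power of $1/2$ in $[r_1\theta_0,1]$.

> **Algorithm 2: Universal test for $f$.** Pass if the following hold at every scale $r$.
> - **(T1)** $(r/\Lambda)I\preceq\mathbb E_S[\bar x\bar x^\top\mathbf 1_{B_r}]\preceq\Lambda rI$.
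> - **(T2)** If $r\le r_1$, then $\|\mathbb E_S[f\bar x\mathbf 1_{B_r}]\|\le\xi r$.
> - **(T3)** The regularity tester with parameter $\alpha$ accepts the points of $S$ in $B_r$.
> - **(T4)** $\mathbb E_S[(yf-\beta/2)p^2\mathbf 1_{B_r^\pm}]\ge0$ for both signs and all $p$ of degree at most $k$.

Call a log-concave distribution *rounded* if its mean has norm at most $1$ and its covariance lies between $I/2$ and $2I$. Appendix D proves the next two statements, in which $K$ depends only on $\beta$ and $\gamma$.

**Proposition 2.6.**

1. (Soundness) If Algorithm 2 passes, then $f$ is $\epsilon$-optimal on $S$.
2. (Completeness) Let $S$ consist of $d^K\epsilon^{-4}$ examples from a $(\beta,\gamma)$-Massart oracle with rounded marginal $\mu$. If $\mu(f\ne f^*)\le\epsilon/K$, then Algorithm 2 passes with probability at least $1-\epsilon/2$.

**Lemma 2.7.** Given $\epsilon'>0$ and a $(\beta,\gamma)$-Massart oracle with log-concave marginal $\mu$, one can compute affine coordinates and a list of halfspaces in time $d^K\mathrm{poly}(1/\epsilon')$. With probability at least $1/2$, $\mu$ is rounded in these coordinates and some listed $f$ has $\mu(f\ne f^*)\le\epsilon'$.

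**Overall algorithm.** Apply Lemma 2.1 to the learner of Lemma 2.7, with the accuracy that Proposition 2.6 requires. Test each candidate with Algorithm 2, in the coordinates that came with it. Replacing $\epsilon$ by $\epsilon/5$ proves Theorem 2.4.

## A Preliminaries

### A.1 Known results

*Isotropic* means mean zero and identity covariance. *SoS* means a sum of squares of polynomials. Nonnegative univariate polynomials and nonnegative binary forms are SoS. By a theorem of Hurwitz, so is $\frac1m\sum_{i\le m}y_i^{2m}-\prod_{i\le m}y_i^2$.

**Fact A.1 ([LV07, Bob99]).** Products and marginals of log-concave functions are log-concave. A closed halfspace containing the mean of a log-concave distribution has mass at least $1/e$. For a rounded distribution and a unit vector $v$, the density of $v\cdot x$ at $t$ lies between $c\min\{\mathbb P[v\cdot x\le t],\mathbb P[v\cdot x\ge t]\}$ and $2$. Each two-dimensional marginal has density at most $Ce^{-\|x\|/C}$.

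**Fact A.2 ([CW01, Theorem 7]).** Under a log-concave distribution, every polynomial $p$ of degree at most $k$ satisfies $\mathbb E[p^4]^{1/2}\le H_k\mathbb E[p^2]$, where $H_k=C^k$.

**Fact A.3 ([Let26, Theorem 1.2]).** If $X$ is isotropic and log-concave and $M$ is symmetric, then $\mathrm{Var}(X^\top MX)\le8\|M\|_F^2$.

**Fact A.4 ([Sto26, Theorem 1.3], after an affine map).** There is an absolute $C_0\ge1$ such that, for every log-concave $X$ with mean $a$ and covariance $A$ and every even $m\ge2$, the polynomial $(C_0m)^m(u^\top Au)^{m/2}-\mathbb E(u\cdot(X-a))^m$ is SoS in $u$.

**Fact A.5 ([Nus65]).** Let $\mathcal L$ be a linear functional on $\mathbb R[x_1,\dots,x_j]$ with $\mathcal L(1)=1$ and $\mathcal L(q^2)\ge0$ for all $q$. Suppose that, for some $M$, we have $\mathcal L(x_i^{2m})\le(Mm)^{2m}$ for all $i$ and all $m\ge1$. Then $\mathcal L$ is integration against a unique probability measure.

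Such a measure has an exponential moment, so polynomials are dense in its $L^4$ space. The same holds for its marginals.

**Fact A.6 (Bernstein; see [Lub07]).** For bounded continuous $g:\mathbb R\to\mathbb R$ and $a,\zeta>0$, some polynomial $p$ satisfies $|p(z)-g(z)|\le\zeta\cosh(az)$ for all $z$.

**Fact A.7 ([KKMS08]).** For each $\zeta>0$, there is a $d^{O_\zeta(1)}$-time algorithm that, under any log-concave marginal, outputs a hypothesis of error at most $\mathsf{opt}+\zeta$ with probability $0.9$.

**Fact A.8 ([DKK+22]).** Given a $(\beta,\gamma)$-Massart oracle with marginal $\mathcal N$, one can find a halfspace of error at most $\mathsf{opt}+\zeta$ with probability $0.9$, in time $d^{O(\log(1/(\beta\gamma)))}\mathrm{poly}(1/\zeta)$.

Under a Massart oracle, every hypothesis $h$ satisfies $\mathrm{err}(h)-\mathsf{opt}\ge\beta\,\mu(h\ne f^*)$.

### A.2 Sampling the label test

**Lemma A.9.** Consider a Massart oracle with log-concave marginal $\mu$ and a convex set $B$ of mass $\pi>0$. Suppose that $\mu(f\ne f^*)\le\beta^2\pi/(64H_k^2)$. Except with probability $d^{O(k)}/(\beta^2\pi n)$, a sample of size $n$ satisfies
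$$\mathbb E_S[yfp^2\mathbf 1_B]\ge\tfrac{5\beta}8\mathbb E_\mu[p^2\mathbf 1_B]\quad\text{and}\quad\mathbb E_S[p^2\mathbf 1_B]\le\tfrac98\mathbb E_\mu[p^2\mathbf 1_B]$$
for all $p$ of degree at most $k$.

*Proof.* We have $\mathbb E[yf\mid x]\ge\beta-2\cdot\mathbf 1_{f\ne f^*}$. Cauchy–Schwarz and Fact A.2, applied to $\mu$ conditioned on $B$, give $\mathbb E[yfp^2\mid B]\ge\frac{3\beta}4\mathbb E[p^2\mid B]$.

Let $\psi$ be the vector formed by an orthonormal basis of the polynomials of degree at most $k$ under this conditional law. Each entry of $\pi^{-1}\psi\psi^\top\mathbf 1_B$ has second moment at most $H_k^2/\pi$, with or without a factor $yf$. By Chebyshev's inequality, both empirical matrices are within $\beta/8$ of their means in Frobenius norm, except with the stated probability. ∎

## B Gaussian Tester

### B.1 Sandwiching polynomials

*Proof of Lemma 2.3.* Let $h_j$ be the orthonormal Hermite polynomials. For every $s$, the Markov–Stieltjes construction [Fre71, §I.5] gives sandwiching polynomials of degree at most $2k-2$. Their expected gap is the Christoffel function $(\sum_{j<k}h_j(s)^2)^{-1}$, which is at most $C\varphi(s)/\sqrt k$ for $|s|\le\sqrt k$ [LL92, Theorem 1.1].

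For $s>\sqrt k$, take $p_-=0$ and $p_+(x)=(x/s)^{2j}$ with $j=\lfloor k/4\rfloor$. The gap is at most $(2j/s^2)^j\le2^{-j}k/s^2\le e_k(s)$. For $s<-\sqrt k$, take $p_-=1-(x/s)^{2j}$ and $p_+=1$. ∎

### B.2 Soundness

We show that a passing $f$ is $O(\epsilon)$-optimal on $S$. In this appendix $z=v\cdot x$. Write a competitor as $f'=\mathrm{sign}(az+\theta\,u\cdot x-t')$, where $u\perp v$ is a unit vector and $a^2+\theta^2=1$. After a perturbation that preserves its values on $S$, we may assume $\theta>0$. Then $f'=1$ exactly when $u\cdot x\ge s(z):=(t'-az)/\theta$. Let $m=\mathcal N(\Delta)$.

**One slab.** Let $I$ be a slab with finite endpoints $z_j,z_{j+1}$ on which $f$ is constant. Apply Lemma 2.3 at $s(z_j)$ and $s(z_{j+1})$, taking complements if $f=1$. This gives univariate polynomials with $q_-(u\cdot x)\le\mathbf 1_\Delta\le q_+(u\cdot x)$ on $I$ and
$$\mathbb E_{\mathcal N}[q_+-q_-]\le|\Phi(s(z_j))-\Phi(s(z_{j+1}))|+e_k(s(z_j))+e_k(s(z_{j+1})).$$
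Both $q_+$ and $q_+-q_-$ are nonnegative on $\mathbb R$, hence SoS. Step 3 and the independence of $z$ and $u\cdot x$ under $\mathcal N$ give
$$\mathbb E_S[yf\mathbf 1_{\Delta\cap I}]\ge\mathbb E_S[yfq_+\mathbf 1_I]-\mathbb E_S[(q_+-q_-)\mathbf 1_I]\ge\tfrac\beta2\mathcal N(\Delta\cap I)-2\epsilon\,\mathbb E_{\mathcal N}[q_+-q_-].$$

**Summing over slabs.** At most three slabs were left out, and each has empirical mass at most $2\epsilon$. The differences of $\Phi$ sum to at most $1$. The function $e_k(s(z))$ is bounded and unimodal, so $\epsilon\sum_je_k(s(z_j))\le\mathbb E_{\mathcal N}e_k(s(z))+O(\epsilon)$. By (1),
$$\mathrm{err}_S(f')-\mathrm{err}_S(f)\ge\tfrac\beta2m-4\,\mathbb E_{\mathcal N}e_k(s(z))-O(\epsilon).\tag{2}$$

Substituting $z=at'+\theta g$ gives $s(z)=\theta t'-ag$ and $\varphi(z)\varphi(s(z))=\varphi(t')\varphi(g)$. Hence $\mathbb E\varphi(s(z))=\theta\varphi(t')$. Also $\mathbb E[(1+s(z)^2)^{-1}]\le\min\{1,C\theta/|a|\}\le C\theta$. Our choice of $k$ ensures $2^{-k/8}\le\varphi(T)/\sqrt k$, so
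$$\mathbb E_{\mathcal N}e_k(s(z))\le C\theta\,(\varphi(t')+\varphi(T))/\sqrt k.\tag{3}$$

Given $z$, the value of $f$ is fixed. The same substitution and Jensen's inequality therefore give
$$m\ge\mathbb E\,\Phi(-|s(z)|)\ge\mathbb E\frac{\varphi(s(z))}{1+|s(z)|}\ge\frac{\theta\varphi(t')}{2+|t'|}.$$
Exchanging the roles of $f$ and $f'$ gives this bound with $t$ in place of $t'$.

If $\min\{|t|,|t'|\}\le T$, then (3) is at most $CTm/\sqrt k\le\beta m/8$. Otherwise step 1 implies $\gamma<\epsilon$, so $\varphi(t')\le\varphi(T)\le\epsilon$ and (3) is $O(\epsilon)$. In both cases (2) is at least $-O(\epsilon)$.

### B.3 Completeness

Let $\epsilon'=\beta^2\epsilon/(64H_k^2)$, and call $f$ good if $\mathcal N(f\ne f^*)\le\epsilon'$.

If $\gamma\ge\epsilon$, Fact A.8 with $\zeta=\beta\epsilon'$ finds a good $f$. It is $\gamma/2$-balanced, so $|t|\le T$.

If $\gamma<\epsilon$, use Fact A.8 with balance $\epsilon'/2$, noting that $\log(1/(\beta\epsilon'))=O(k)$. Also list a halfspace whose positive side has mass $\epsilon'/2$, and its negation. One of these two is good if $f^*$ is not $\epsilon'/2$-balanced.

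In both cases the time is $d^{O(k)}\mathrm{poly}(1/\epsilon)$. By Lemma A.9 and a union bound over slabs, a good $f$ passes on $d^{O(k)}\epsilon^{-3}$ examples with probability $1-\epsilon/2$. Lemma 2.1 and a rescaling of $\epsilon$ prove Theorem 2.2. ∎

## C Regularity Tester

A *pseudo-expectation* of even degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials in $u\in\mathbb R^d$ of degree at most $D$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0,\qquad\tilde{\mathbb E}[(\|u\|^2-1)q]=0$$
whenever the degrees permit. It maps every monomial into $[-1,1]$. For a univariate polynomial $q$ and a distribution $\mu$, define
$$\mathrm{val}_D(q,\mu)=\max_{\tilde{\mathbb E}}\ \tilde{\mathbb E}\,\mathbb E_{x\sim\mu}\,q(u\cdot x).$$
This is a semidefinite program of size $d^{O(D)}$. Its value is rotation invariant, nonincreasing in $D$, and at least $\mathbb E_\mu q(u\cdot x)$ for every unit vector $u$.

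### C.1 A decomposition into small, nondegenerate pieces

**Lemma C.1.** Let $\sigma\in(0,1)$. Every isotropic log-concave $\mu$ is a finite mixture $\mathbb E_J\mu_J$ of log-concave distributions whose covariances satisfy
$$\mathbb EA_J\preceq\sigma I\qquad\text{and}\qquad\mathbb EA_J^{-1}\preceq2\sigma^{-20}I.$$

*Proof.* Let $X\sim\mu$ and $M_i=\mathbb E[X_iXX^\top]$. For a unit vector $u$ and $M=\sum_iu_iM_i$, Cauchy–Schwarz and Fact A.3 give
$$\|M\|_F^2=\mathrm{Cov}(u\cdot X,X^\top MX)\le\sqrt8\,\|M\|_F.$$
The third-moment tensor is symmetric, so $\|M\|_F^2=\sum_i\|M_iu\|^2$. Hence $\sum_iM_i^2\preceq8I$.

For small $\tau>0$, consider the $2d$ weights $(1\pm\tanh(\tau x_i))/(2d)$. They are log-concave and sum to $1$, so they split $\mu$ into log-concave pieces. Since $|\tanh s-s|\le|s|^3$, the piece $(i,\pm)$ has mass $1/(2d)$, mean $\pm\tau e_i$ and second moment $I\pm\tau M_i$, each up to $O_d(\tau^3)$. These errors are uniform in $\mu$, because $\mathbb E\|X\|^5=O_d(1)$. Thus
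$$A_{i,\pm}=I\pm\tau M_i-\tau^2e_ie_i^\top+O_d(\tau^3),$$
$$A_{i,\pm}^{-1}=I\mp\tau M_i+\tau^2(e_ie_i^\top+M_i^2)+O_d(\tau^3).$$
The linear terms cancel on averaging. For $\tau$ small enough in terms of $d$ alone, we obtain
$$\mathbb EA\preceq e^{-\tau^2/(2d)}I,\qquad\mathbb EA^{-1}\preceq e^{10\tau^2/d}I\preceq2I.$$

A piece with covariance $A$ can be split in the same way in its own isotropic coordinates. The resulting covariances $A'$ satisfy $\mathbb EA'\preceq e^{-\tau^2/(2d)}A$ and $\mathbb E(A')^{-1}\preceq e^{10\tau^2/d}A^{-1}$. Performing $\lceil2d\tau^{-2}\ln(1/\sigma)\rceil$ rounds of splitting proves the lemma. ∎

The decomposition is used only in the analysis, so the number of pieces does not matter.

### C.2 Anti-concentration for pseudo-expectations

**Definition C.2.** A probability measure $\nu$ on $\mathbb R$ is a *limit marginal* if there are isotropic log-concave vectors $X_n$, of any dimensions, and pseudo-expectations $\tilde{\mathbb E}_n$ of degrees tending to infinity, such that
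$$\int z^j\,d\nu=\lim_n\tilde{\mathbb E}_n\mathbb E(u\cdot X_n)^j\quad\text{for all }j.$$

By Facts A.4 and A.5 and a diagonal argument, every such sequence $(X_n,\tilde{\mathbb E}_n)$ has a subsequence that defines a limit marginal.

**Theorem C.3.** For every $\alpha\in(0,1)$ there is $\rho>0$ such that $\nu([t-\rho,t+\rho])\le\alpha$ for all limit marginals $\nu$ and all $t\in\mathbb R$.

*Proof.* Fix $\nu$, its defining sequence, $t$, and parameters $\sigma,\lambda\in(0,1)$.

**Step 1: a joint limit.** Decompose the law of $X_n$ by Lemma C.1. Draw a piece $J$, with mean $a$ and covariance $A$, and draw $X,X'$ independently from it. Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalue below $\lambda$. Then $\Pi\preceq\lambda A^{-1}$ and $A+\lambda\Pi\succeq\lambda I$.

Define a functional $\mathcal L_n$ on polynomials in four variables $Z,Z',R,W$ as follows. Discard the terms that are odd in $R$. In the remaining terms, substitute
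$$Z=u\cdot X-t,\quad Z'=u\cdot X'-t,\quad R^2=V:=u^\top Au+(u\cdot a-t)^2,\quad W=u^\top\Pi u.$$
Then average over $(J,X,X')$ and apply $\tilde{\mathbb E}_n$. For each fixed polynomial, this is defined once $n$ is large. The statements about $\mathcal L_n$ below are meant in this sense.

Write $q=q_0+Rq_1$ with $q_0,q_1$ even in $R$. For any $P$ that is even in $R$,
$$\mathcal L_n(q^2P)=\tilde{\mathbb E}_n\mathbb E\big[(q_0^2+Vq_1^2)P\big].\tag{4}$$
Since $V$ is SoS in $u$, taking $P=1$ gives $\mathcal L_n(q^2)\ge0$.

The pure moments are bounded uniformly in $n$:

- Fact A.4 gives $\mathcal L_n(Z^{2m})=\mathcal L_n(Z'^{2m})\le(Mm)^{2m}$, where $M$ depends only on $t$.
- $V^m$ is the average of $\prod_{i\le m}(u\cdot X^{(i)}-t)^2$ over independent draws from the piece. Hurwitz's theorem gives $\mathcal L_n(R^{2m})\le\mathcal L_n(Z^{2m})$.
- Both $W$ and $\|u\|^2-W$ are SoS, hence so is $\|u\|^{4m}-W^{2m}$. Thus $\mathcal L_n(W^{2m})\le1$.

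Cauchy–Schwarz bounds the mixed moments, so $\mathcal L_n$ converges along a subsequence. By Fact A.5, the limit is the moment functional of a random vector, which we also call $(Z,Z',R,W)$. By uniqueness, $Z+t$ and $Z'+t$ both have law $\nu$. Lemma C.1 gives
$$\mathbb E(Z-Z')^2\le2\sigma,\qquad\mathbb EW\le2\lambda\sigma^{-20}.\tag{5}$$

**Step 2: inequalities that survive the limit.** After substitution, $P=W-W^2$ and $P=R^2+\lambda W-\lambda$ are SoS modulo $\|u\|^2-1$. By (4), the limit satisfies $\mathbb E[q^2P]\ge0$ for every polynomial $q$. By density in $L^4$, the same holds when $q$ is an indicator. Hence $0\le W\le1$ and $R^2\ge\lambda(1-W)$ almost surely. With (5), this gives
$$\mathbb P[R^2<\lambda/2]\le\mathbb P[W>1/2]\le4\lambda\sigma^{-20}.\tag{6}$$

Now let $q$ depend only on $(Z,R)$, so that in (4) we may first average $P$ over $X'$. We have $\mathbb E_{X'}Z'^2=V$ identically in $u$. Moreover, $\kappa_0V^2-\mathbb E_{X'}Z'^4$ is SoS for $\kappa_0=8(4C_0)^4$. Indeed, the difference in each step of
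$$\mathbb E_{X'}Z'^4\le8\,\mathbb E_{X'}(u\cdot(X'-a))^4+8(u\cdot a-t)^4\le\kappa_0(u^\top Au)^2+8(u\cdot a-t)^4\le\kappa_0V^2$$
is SoS, the middle one by Fact A.4. Apply (4) with $P=\pm(Z'^2-R^2)$ and $P=\kappa_0R^4-Z'^4$, and use density again. In the limit,
$$\mathbb E[Z'^2\mid Z,R]=R^2,\qquad\mathbb E[Z'^4\mid Z,R]\le\kappa_0R^4.$$
With $c_0=1/(4\kappa_0)$, the Paley–Zygmund inequality gives
$$\mathbb P[Z'^2>R^2/2\mid Z,R]\ge c_0\quad\text{on }\{R\ne0\}.\tag{7}$$

**Step 3: passing to a smaller scale.** Let $F(r)=\nu([t-r,t+r])$. Given $r\in(0,1]$, choose
$$\sigma=c_0\alpha r^2/32,\qquad\lambda=\alpha\sigma^{20}/16,\qquad r'=\sqrt\lambda/2\le r/2.$$
By (6) and (7),
$$\mathbb P[\,|Z|\le r'<|Z'|\,]\ge c_0\,(F(r')-\alpha/4).$$
On this event, either $r'<|Z'|\le r$ or $|Z-Z'|>r/2$. By (5), its probability is therefore at most $F(r)-F(r')+c_0\alpha/4$. Rearranging,
$$F(r')-\alpha/2\le\frac{F(r)-\alpha/2}{1+c_0}.$$
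The radius $r'$ depends only on $r$ and $\alpha$. Starting from $r=1$ and iterating $O(\log(2/\alpha))$ times proves the theorem. ∎

### C.3 The tester

Let $\zeta=\alpha/24$. By Theorem C.3, choose $\rho$ so that every interval of length $4\rho$ has mass at most $\zeta^2$ under every limit marginal. For each $t$ in the finite grid $G=\rho\mathbb Z\cap[-\zeta^{-1}-\rho,\zeta^{-1}+\rho]$, fix two continuous functions with values in $[0,1]$:

- a ramp $g_t$, equal to $0$ below $t-\rho$ and to $1$ above $t+\rho$;
- a bump $b_t$, equal to $1$ on $[t-\rho,t+\rho]$ and to $0$ outside $[t-2\rho,t+2\rho]$.

Fact A.6 gives polynomials $p_t,q_t$ that approximate $g_t,b_t$ within $\frac\zeta2\cosh(z/(4eC_0))$. A sufficiently long Taylor truncation $Q$ of this hyperbolic cosine then satisfies
$$|p_t-g_t|\le\zeta Q,\qquad|q_t-b_t|\le\zeta Q\qquad\text{on }\mathbb R,\text{ for all }t\in G.\tag{8}$$
To see this, note that a truncation of degree larger than that of every $p_t,q_t$ works outside some compact interval. Longer truncations are larger, and they eventually exceed half of the hyperbolic cosine on that interval.

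We claim that there is $D=D(\alpha)$ such that, for all isotropic log-concave $\mu$ in all dimensions and all $t\in G$,
$$\mathrm{val}_D(z^4,\mu)\le(4C_0)^4,\qquad\mathrm{val}_D(Q^2,\mu)\le2,\qquad\mathrm{val}_D(q_t^2,\mu)\le9\zeta^2.\tag{9}$$
The first bound is Fact A.4. The coefficients of $Q^2$ are nonnegative and at most those of $\cosh(z/(2eC_0))$. Since $m^m/m!\le e^m$, Fact A.4 bounds the second value by $\sum_{m\text{ even}}2^{-m}\le2$.

If the third bound failed for every $D$, some $t\in G$ and some limit marginal $\nu$ would have $\|q_t\|_{L^2(\nu)}\ge3\zeta$. But (8) gives
$$\|q_t\|_{L^2(\nu)}\le\|b_t\|_{L^2(\nu)}+\zeta\|Q\|_{L^2(\nu)}\le(1+\sqrt2)\zeta,$$
a contradiction. This proves (9). The degree $D$ and the polynomials depend only on $\alpha$, and they are built into the tester.

> **Algorithm 3: Regularity tester.**
> 1. Reject if the covariance of $S$ is singular. Otherwise map $S$ affinely to an isotropic set $S'$.
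> 2. Compute upper estimates, accurate to $\zeta^2$, of $\mathrm{val}_D(z^4,S')$, $\mathrm{val}_D(Q^2,S')$ and $\max_{t\in G}\mathrm{val}_D(q_t^2,S')$.
> 3. Accept if these are at most $(4C_0)^4+1$, $4$ and $16\zeta^2$, respectively.

### C.4 Completeness

An invertible affine map of $S$ changes $S'$ only by an orthogonal map, so assume that $\mu$ is isotropic. Monomials of degree at most $D$ have variance $O_D(1)$. For any $K'$, Chebyshev's inequality shows that all their empirical means are within $d^{-K'}$ of the true ones, except with probability $d^{2K'+O_D(1)}/n$.

On this event, the whitening map is within $d^{O(1)-K'}$ of the identity. The moments of $S'$ are then within $d^{O_D(1)-K'}$ of those of $\mu$. Pseudo-expectations of monomials lie in $[-1,1]$, so for large $K'=K'(\alpha)$ each value in (9) changes by at most $\zeta^2$. The tester accepts.

### C.5 Soundness

Both conclusions of Theorem 2.5 are affine invariant, so we work in $L^2(S')$. For $\ell=w\cdot x+b$, we have $\mathbb E\ell^2=\|w\|^2+b^2$ and $\mathbb E\ell^4\le8\mathbb E(w\cdot x)^4+8b^4$. This gives (a) with $\kappa=8((4C_0)^4+1)$.

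For (b), let $H$ be $\{u\cdot x\ge t'\}$ or $\{u\cdot x>t'\}$, with $\|u\|=1$. If $|t'|>1/\zeta$, Chebyshev's inequality gives a constant $p$ with $\|p-\mathbf 1_H\|_2\le\zeta$. Otherwise take $t\in G$ nearest to $t'$, and let $p=p_t(u\cdot x)$. Since $|g_t(u\cdot x)-\mathbf 1_H|\le b_t(u\cdot x)$, (8) gives
$$\|p-\mathbf 1_H\|_2\le\|q_t(u\cdot x)\|_2+2\zeta\|Q(u\cdot x)\|_2\le8\zeta.$$
In either case $\mathbb E|p^2-\mathbf 1_H|\le8\zeta(2+8\zeta)\le\alpha$. This proves Theorem 2.5. ∎

### C.6 Adversarial labels

**Corollary C.4.** For each $\epsilon$, and $\delta=1/3$, the class $\mathcal H$ is testably learnable in time $d^{O_\epsilon(1)}$ with respect to all distributions that have a log-concave marginal and arbitrary labels.

*Proof.* Run Algorithm 3 with $\alpha=\epsilon/2$. If it accepts, find a polynomial $q$ of degree at most $2k$ minimizing $\mathbb E_S|y-q|$. Comparing with $2p^2-1$, where $p$ comes from Theorem 2.5(b), shows that the minimum is at most $2\min_{f\in\mathcal H}\mathrm{err}_S(f)+2\alpha$. As in [KKMS08], the best threshold $\tau\in[-1,1]$ gives $\mathrm{err}_S(\mathrm{sign}(q-\tau))\le\frac12\mathbb E_S|y-q|$. The VC bound for polynomial threshold functions finishes the proof. ∎

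## D Testing Massart Noise

### D.1 Soundness

We prove Proposition 2.6(1). Write a competitor as $f'=\mathrm{sign}(\ell')$, where $\ell'=az+b\cdot\bar x$ and $a^2+\|b\|^2=1$. Let $\theta=\|b\|$. The last coordinate of $\bar x$ is $1$, so (T1) gives $r/\Lambda\le\mathbb P_S(B_r)\le\Lambda r$.

**Advantage inside a band.** On each of $B_r^\pm$, the set $\Delta$ coincides with a halfspace. Approximate it by a square using (T3), and apply (T4). Since $|yf-\beta/2|\le2$, each side loses at most $2\alpha\mathbb P_S(B_r)$. By (1), every scale $r$ satisfies
$$\mathrm{err}_S(f')-\mathrm{err}_S(f)\ge\tfrac\beta2\mathbb P_S(\Delta)-4\alpha\Lambda r-2\,\mathbb P_S(\Delta\setminus B_r).\tag{10}$$

**Disagreement outside a band.** Let $U=\{|b\cdot\bar x|\ge|z|/2\}$. If $a\ge1/2$, then $\Delta\subseteq U$. If $a\le-1/2$, then the complement of $\Delta$ lies in $U$. For each scale $s\le1/2$, Markov's inequality and (T1) give $\mathbb P_S(U\cap(B_{2s}\setminus B_s))\le8\Lambda\theta^2/s$. Summing over $s\ge r$,
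$$\mathbb P_S(U\setminus B_r)\le16\Lambda\theta^2/r,\qquad\mathbb P_S(U)\le\Lambda r+16\Lambda\theta^2/r.\tag{11}$$

**A lower bound on the disagreement.** Suppose that $\theta\ge\theta_0$, and take the scale $r\in(r_1\theta/2,r_1\theta]$. By Hölder's inequality, (T3) and (T1),
$$\mathbb E_S[|b\cdot\bar x|\mathbf 1_{B_r}]\ge\kappa^{-1/2}\big(\mathbb P_S(B_r)\,\mathbb E_S[(b\cdot\bar x)^2\mathbf 1_{B_r}]\big)^{1/2}\ge4\xi r\theta.$$
On $B_r$ we have $2|\ell'|\mathbf 1_\Delta=|\ell'|-f\ell'\ge|b\cdot\bar x|-f\,b\cdot\bar x-2r$. Using (T2) and $r_1\le\xi/(2\Lambda)$,
$$2\,\mathbb E_S[|\ell'|\mathbf 1_{\Delta\cap B_r}]\ge4\xi r\theta-\xi r\theta-2\Lambda r^2\ge2\xi r\theta.$$
Also $\mathbb E_S[\ell'^2\mathbf 1_{B_r}]\le2\Lambda r(r^2+\theta^2)\le4\Lambda r\theta^2$. Cauchy–Schwarz now gives
$$\mathbb P_S(\Delta)\ge\xi^2r/(4\Lambda)\ge c_1\theta.\tag{12}$$

**Conclusion.** If $\theta\le1/L$, then $|a|\ge1/2$. There are three cases.

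1. *$\theta>1/L$, or $a<0$.* If $\theta>1/L$, then (12) gives $\mathbb P_S(\Delta)\ge c_1/L$. Otherwise $a\le-1/2$, and (11) at the scale in $[1/L,2/L)$ gives $\mathbb P_S(\Delta)\ge1-18\Lambda/L\ge c_1/L$. At $r=1$, the right side of (10) is at least $\beta c_1/(2L)-4\alpha\Lambda>0$.

2. *$\theta_0\le\theta\le1/L$ and $a>0$.* Take the scale $r\in[L\theta,2L\theta)$. By (11) and (12), the right side of (10) is at least
$$\tfrac\beta2c_1\theta-8\alpha\Lambda L\theta-32\Lambda\theta/L=0.$$

3. *$\theta<\theta_0$ and $a>0$.* At $r=\theta_0$, (11) gives $\mathbb P_S(\Delta)\le17\Lambda\theta_0\le\epsilon$.

In every case $\mathrm{err}_S(f)\le\mathrm{err}_S(f')+\epsilon$. ∎

### D.2 Completeness

**Lemma D.1.** There is $\Lambda=\Lambda(\gamma)\ge1$ such that the following hold for every rounded $\mu$, every $\gamma/3$-balanced $f$, every $r\in(0,1]$ and every unit $b\in v^\perp\times\mathbb R$.

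- (a) $\mu(B_r^\pm)\ge r/\Lambda$ and $\mathbb E[|b\cdot\bar x|\mathbf 1_{B_r}]\ge r/\Lambda$.
- (b) $2r/\Lambda\le\mathbb E[(b\cdot\bar x)^2\mathbf 1_{B_r}]\le\Lambda r/2$.
- (c) For each $\xi>0$, we have $\|\mathbb E[f\bar x\mathbf 1_{B_r}]\|\le\xi r/2$ once $r$ is below a threshold depending only on $\gamma$ and $\xi$.

*Proof.* Write $b\cdot\bar x=b_1s+b_0$, where $s=u\cdot x$ for a unit vector $u\perp v$. By Fact A.1, the joint density $g(z,s)$ is at most $Ce^{-|s|/C}$. This gives the upper bound in (b) for $r<1$. For $r=1$, it follows from roundedness.

Let $r_*=\gamma/12$, and let $g_0$ be the density of $z$. For $|z|\le r_*$, both tails at $z$ have mass at least $\gamma/6$, so $g_0(z)\ge c\gamma$. Given such a $z$, the density of $s$ and the mean of $|s|$ are both at most $C/\gamma$. Therefore
$$\mathbb E\big[|b_1s+b_0|\,\big|\,z\big]\ge\max\{c\gamma|b_1|,\ |b_0|-C|b_1|/\gamma\}\ge c\gamma^2.$$
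Integrating over $|z|\le\min\{r,r_*\}$ gives (a). With Jensen's inequality, it also gives the lower bound in (b).

For (c), let $g_1(z)=\int s\,g(z,s)\,ds$. For $r<1$,
$$\mathbb E[f\,b\cdot\bar x\,\mathbf 1_{B_r}]=\sum_{i=0,1}b_i\int_0^r\big(g_i(z)-g_i(-z)\big)\,dz.$$
The function $F_M(z)=\int(s+M)_+\,g(z,s)\,ds$ is log-concave. For $M\ge C/\gamma$, both $g_0$ and $F_M/M$ lie in $[c\gamma,C]$ on $[-r_*,r_*]$. Their logarithms are concave and bounded there, so both functions are $O_\gamma(1)$-Lipschitz on $[-r_*/2,r_*/2]$. Also $|g_1-(F_M-Mg_0)|\le Ce^{-M/C}$. For $r\le r_*/2$, each integrand is thus at most $O_\gamma(Mr)+Ce^{-M/C}$ in absolute value. Choose $M$ large and then $r$ small. ∎

*Proof of Proposition 2.6(2).* Constants here depend on $\beta$ and $\gamma$. For large $K$, the candidate $f$ is $\gamma/3$-balanced. There are $O(\log(1/\epsilon))$ scales, each of size $\Omega(\epsilon)$. Fix one, and let $n=|S|$.

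- By Lemma D.1, (T1) and (T2) hold under $\mu$ with slack $\Omega(\epsilon)$. The entries involved have variance $O(1)$, so these tests fail with probability $O(d^2/(\epsilon^2n))$.
- Except with probability $O(1/(\epsilon n))$, the band contains $\Omega(\epsilon n)$ points. Given their number, they are i.i.d. from a log-concave distribution. So (T3) fails with probability $d^{O(1)}/(\epsilon n)$.
- For large $K$, Lemma A.9 applies to both sets $B_r^\pm$. Since $\frac58\ge\frac12\cdot\frac98$, (T4) fails with probability $d^{O(1)}/(\epsilon n)$.

A union bound gives total failure probability at most $\epsilon/2$ when $n=d^K\epsilon^{-4}$. ∎

### D.3 Finding candidates

*Proof of Lemma 2.7.* Whitening with $\mathrm{poly}(d)$ examples makes $\mu$ rounded with probability $0.9$. In these coordinates, let $f^*=\mathrm{sign}(\ell^*)$, where $\ell^*=v^*\cdot x-t^*$ and $\|v^*\|=1$. Let $r$ be a small width, chosen at the end.

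**Finding a center.** Let $m_\pm=\mathbb E[x\mid f^*=\pm1]$, so that $\|m_\pm\|\le\sqrt{3/\gamma}$. For any constant $\zeta$, Fact A.7 gives a hypothesis $h$ with $\mu(h\ne f^*)\le\zeta$. Then $\|\mathbb E[x(\mathbf 1_{h=\pm1}-\mathbf 1_{f^*=\pm1})]\|\le\sqrt{3\zeta}$. For $\zeta$ small in terms of $\gamma$, the empirical class means $\hat m_\pm$ of $h$ are therefore within $\gamma/100$ of $m_\pm$, with probability $0.9$.

Conditioned on either side, $|\ell^*|$ has density at most $2/\gamma$, so $|\ell^*(m_\pm)|\ge\gamma/4$. Hence the segment $[\hat m_-,\hat m_+]$ crosses the target hyperplane. A grid of spacing $r$ on the segment contains a point $o$ with $|\ell^*(o)|\le r$. We run the next stage from every grid point and analyze this one.

A closed halfspace containing $o$ contains $\hat m_+$ or $\hat m_-$. Moving its boundary outward by $\gamma/100$ makes it contain $m_+$ or $m_-$, and adds mass at most $\gamma/50$. By Fact A.1, its original mass is at least $\gamma/e-\gamma/50\ge\gamma/3$. So Lemma D.1 applies to every hyperplane through $o$.

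**Finding the direction.** For a unit vector $w$, let $B=\{|w\cdot(x-o)|\le r\}$ and
$$G(w)=r^{-1}\,\mathbb E\big[y\,(I-ww^\top)(x-o)\,\mathbf 1_B\big].$$
Let $\vartheta$ be the angle between $w$ and $v^*$, and let $\psi=v^*\cdot(I-ww^\top)(x-o)$. On $B$ we have $|\psi-\ell^*|\le2r$, so $\mathbb E[y\mid x]\,\psi\ge\beta|\psi|-4r$. Moreover, $\psi=\sin\vartheta\;u\cdot(x-o)$ for a unit vector $u\perp w$. By Lemma D.1(a) and $\mu(B)\le4r$,
$$v^*\cdot G(w)\ge\beta\sin\vartheta/\Lambda-16r.$$
This is at least $16r$ whenever $\sin\vartheta\ge32\Lambda r/\beta$.

Start from any $w$. At each step, use $\mathrm{poly}(d/r)$ fresh examples to compute $\hat G\perp w$ within $8r$ of $G(w)$. By Lemma D.1(b), $\|\hat G\|\le\Gamma$ for some $\Gamma=\Gamma(\gamma)$. Replace $w$ by the normalization of $w+\tau\hat G$, where $\tau=8r/\Gamma^2$. Normalizing moves the vector by at most $\tau^2\Gamma^2/2$. So, while $\sin\vartheta\ge32\Lambda r/\beta$, each step increases $v^*\cdot w$ by at least
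$$8r\tau-\tau^2\Gamma^2/2=32r^2/\Gamma^2.$$
Within $O(\Gamma^2/r^2)$ steps, some iterate therefore has $\sin\vartheta<32\Lambda r/\beta$. By Chebyshev's inequality and a union bound, all the estimates along this run are accurate with probability $0.9$.

List $\mathrm{sign}(\pm w\cdot(x-o))$ for all iterates and all grid points. With probability at least $0.6$, one listed affine function $\ell$ has $\mathbb E(\ell-\ell^*)^2=O_{\beta,\gamma}(r^2)$. For this function,
$$\mu(\mathrm{sign}\,\ell\ne f^*)\le\mu(|\ell^*|\le r^{2/3})+\mu(|\ell-\ell^*|\ge r^{2/3})=O_{\beta,\gamma}(r^{2/3}).$$
Taking $r$ to be a small constant multiple of $(\epsilon')^{3/2}$ completes the proof. ∎

If the marginal is isotropic and the target is origin-centered, one can skip the whitening and take $o=0$. The output of Theorem 2.4 is then origin-centered, as in [GKSV25].
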